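# Exact Bayes and Variational Bayes for Large Seemingly Unrelated Regressions with Random Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational Bayes (MFVB) gives the exact posterior mean in a Gaussian multi-equation regression with a conjugate prior. Under the independent normal-Wishart prior, where an approximation is actually needed, the exact posterior has no closed form. We study this posterior when the ratio of equations to observations tends to a positive constant other than one. The equations have independent rotation-invariant regressors, the covariance prior is rotation invariant and well conditioned, and the data come from the model. We derive the limits of the expected log marginal likelihood and the Bayes risk. We also give a deterministic algorithm that reaches the posterior mean at every signal strength. In contrast, the mean error of every MFVB solution stays bounded away from zero. Under an explicit upper bound on the signal strength, we derive the exact limits of this error, of the MFVB variance and of the expected KL divergence.

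## 1 Introduction

Variational Bayes (VB) replaces posterior simulation by optimization. It is used for systems of regressions that are too large for MCMC (e.g. Bresson et al., 2020; Gefang et al., 2023), and these are the systems in which its error is hardest to check. Hajargasht (2019) computed the error under a natural conjugate prior and found that the posterior means are exact. For the independent prior he reported similar behaviour in systems with three and seven equations. This leaves two questions. What is the error in a large non-conjugate system? If it does not vanish, can a fast deterministic method do better?

Much of the theory of VB concerns a fixed or slowly growing dimension (Wang and Blei, 2019; Zhang and Yang, 2023; Katsevich and Rigollet, 2024; Yan et al., 2025). Qiu (2023) treats a single regression with proportionally many coefficients. For systems, Sarkar et al. (2023) study the case in which the error covariance can be estimated consistently. Here the numbers of equations $M$ and observations $T$ are proportional, and the number of regressors in each equation is at least of the same order.

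We work with the seemingly unrelated regressions of Zellner (1962). The regressors are independent across equations and rotation invariant, the covariance prior is rotation invariant and well conditioned, and the data are drawn from the model (Assumptions A1–A3).

- Theorem 1 gives the limiting expected log marginal likelihood and Bayes risk. It also shows that alternating ridge regressions with singular value shrinkage reaches the exact posterior mean. No log-concavity is assumed.
- Theorem 2 shows that, with a Wishart prior, no MFVB solution has an asymptotically exact mean.
- Theorem 3 gives the exact MFVB errors when the signal is below an explicit bound.

The closest mathematical work is on the recovery of a high-rank matrix from random measurements. Maillard et al. (2024) and Erba et al. (2025) combine message passing with spectral shrinkage. Xu et al. (2025) prove a variational formula for Gaussian-like measurements. In our problem each measurement involves only one column of the unknown matrix. Also, a variational formula does not by itself imply that an algorithm attains the optimum. We obtain this from a monotonicity property of Fisher information (Lemma 2).

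Our algorithm has the form of orthogonal or vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019; Fletcher et al., 2018), with the shrinkage rule of Ledoit and Péché (2011). The area argument that proves its optimality follows Montanari and Tse (2006) and Deshpande and Montanari (2014).

Section 2 recalls MFVB and Section 3 sets out the model. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 An Overview of MFVB

Split the parameter into two blocks, $\theta=(\theta_1,\theta_2)$. MFVB minimizes $KL(q\|p)$, the divergence from the posterior, over densities $q=q_1(\theta_1)q_2(\theta_2)$. Its stationary points satisfy
$$q_1\propto\exp\{\mathbb E_{q_2}\ln p(y,\theta)\},\qquad q_2\propto\exp\{\mathbb E_{q_1}\ln p(y,\theta)\}.\tag{2.1}$$
Write $ML$ for the marginal likelihood and $\ln\underline{ML}=\mathbb E_q\ln[p(y,\theta)/q(\theta)]$ for the variational lower bound. Then $KL=\ln ML-\ln\underline{ML}$.

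## 3 MFVB for Seemingly Unrelated Regressions

The model is
$$y_m=X_m\beta_m+e_m,\qquad m=1,\dots,M,\tag{3.1}$$
where $y_m\in\mathbb R^T$. Collect the $y_m$ and $e_m$ in $T\times M$ matrices $Y$ and $E$. Given $\Sigma$, the rows of $E$ are independent $\mathcal N(0,\Sigma)$. A priori the $\beta_m\sim\mathcal N(0,\underline V_m)$ are independent of each other and of $\Sigma$.

Put $K_m=X_m\underline V_mX_m'$, and let $\mathcal K$ be the operator that multiplies column $m$ of a matrix by $K_m$. We can write
$$Y=\mathcal K^{1/2}G+E,\tag{3.2}$$
where $G$ has independent standard normal entries. The operator $A\mapsto\mathcal KA+A\Sigma$ is denoted by $\mathcal K+\Sigma$. We use
$$\langle A,B\rangle=\operatorname{tr}(A'B)/(MT),\qquad |A|^2=\langle A,A\rangle .$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

Every estimate below has the form $\beta_m(\Xi)=\underline V_mX_m'\Xi_m$, where $\Xi_m$ is column $m$ of a matrix $\Xi$. Its fitted values are $\mathcal K\Xi$, and the corresponding estimate of $G$ is $\mathcal K^{1/2}\Xi$. We compare two such estimates by
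$$\ell(\beta,\tilde\beta)=\frac1{MT}\sum_m(\beta_m-\tilde\beta_m)'\underline V_m^{-1}(\beta_m-\tilde\beta_m)=|\mathcal K^{1/2}(\Xi-\tilde\Xi)|^2 .$$
The posterior mean for known $\Sigma$, which we call the GLS estimate, has $\Xi=(\mathcal K+\Sigma)^{-1}Y$. The exact posterior mean $\bar\beta_p$ has
$$\Xi_p=\mathbb E[(\mathcal K+\Sigma)^{-1}Y\mid Y,X]=-\nabla_Y\ln ML .$$

***Large systems.*** All limits are taken as $T\to\infty$. The regressors are independent of $(G,E,\Sigma)$, and $\mathbb E$ averages over all four.

**A1.** $M/T\to c\in(0,\infty)$ with $c\ne1$.

**A2.** $K_m=O_m\Lambda_mO_m'$, where the $O_m$ are independent Haar orthogonal matrices. The $\Lambda_m$ are nonrandom and diagonal, and $\max_m\|\Lambda_m-\Lambda\|\to0$ for a diagonal $\Lambda\succeq0$. We have $\limsup\|\Lambda\|\le\bar\kappa<\infty$, and the spectral distribution of $\Lambda$ tends to $\mu\neq\delta_0$.

**A3.** The prior of $\Sigma$ is invariant under orthogonal conjugation, and its spectral distribution tends in probability to a nonrandom $H$. For some $L$, the spectrum lies in $[1/L,L]$ with probability tending to one. Each moment of $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ is asymptotically bounded.

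The main example of A2 is the *Gaussian design*: $X_m$ is $T\times p$ with independent standard normal entries, $p/T\to\alpha\in(0,\infty)$, and $\underline V_m=(\gamma/p)I$ with $\gamma>0$. In this example we condition on the eigenvalues of the $K_m$. By concentration of singular values, A2 then holds almost surely, with $\bar\kappa=\gamma(1+\alpha^{-1/2})^2$.

***Normal-Wishart independent prior.*** The main example of A3 is
$$\Sigma^{-1}\sim\mathcal W(\underline S^{-1},\underline\upsilon),\qquad \underline S=\psi TI,\quad\underline\upsilon=nT,\quad \psi>0,\ n>c.\tag{3.3}$$
Put $\bar\upsilon=\underline\upsilon+T$. For the factorization $q(\beta)q(\Sigma^{-1})$, the equations (2.1) are those in Hajargasht (2019, (3.9)). The factor $q(\beta)$ is the conditional posterior at a matrix $\Sigma_q$ with $\bar\upsilon\Sigma_q=\underline S+\mathbb E_qE'E$.

Let $\mathcal T(\Sigma)$ be the $M\times M$ matrix of normalized traces of the $T\times T$ blocks of $(\mathcal K+\Sigma)^{-1}$, and define
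$$\mathcal D(\Sigma,R)=\psi I+R'R/T-n\Sigma-\Sigma\,\mathcal T(\Sigma)\,\Sigma .$$
The MFVB equations become
$$\mathcal D(\Sigma_q,R_q)=0,\qquad \Xi_q=(\mathcal K+\Sigma_q)^{-1}Y,\qquad R_q=Y-\mathcal K\Xi_q=\Xi_q\Sigma_q,\tag{3.4}$$
and the MFVB mean is $\bar\beta_q=\beta(\Xi_q)$.

## 4 MFVB Approximation Error

***The exact posterior.*** For a $T\times M$ matrix $A$, put $[A]=(A'A/T)^{1/2}$. If $f$ is odd and $A=\sqrt T\sum_i x_iu_iv_i'$ is a singular value decomposition, put $f(A)=\sqrt T\sum_i f(x_i)u_iv_i'$.

Let $Y_s=E+\sqrt sW$, where $W$ is an independent standard normal matrix. The spectral distribution of $[Y_s]$ has a limit $\rho_s$. It is determined by $\omega_s(z)=\lim T^{-1}\operatorname{tr}(z-Y_sY_s'/T)^{-1}$, which solves the Marchenko–Pastur equation
$$z=\frac1\omega+c\int\frac{\sigma+s}{1-(\sigma+s)\omega}\,dH(\sigma).\tag{4.1}$$
Using the boundary values of $\omega_s$ on the real line, define
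$$d_s(x)=2\operatorname{Re}\omega_s(x^2)-\frac{1-c}{x^2},\qquad \xi_s(x)=x\,d_s(x),\qquad\Phi(s)=\int\xi_s^2\,d\rho_s .\tag{4.2}$$
Here $d_s$ is truncated to $[(s+L)^{-1},(s+1/L)^{-1}]$ and extended continuously to $x=0$. Also define
$$\mathcal S(v)=\Big(\int\frac{d\mu(\kappa)}{\kappa+v}\Big)^{-1}-v,\qquad\mathcal V(s)=\frac1{\Phi(s)}-s .$$

The algorithm starts from $\hat E^0=0$ and $v_0=\int\sigma\,dH$, and iterates
$$\begin{aligned}
&s_k=\mathcal S(v_k),&&\Xi^k=(\mathcal K+v_k)^{-1}(Y-\hat E^k),\qquad\tilde E^k=\hat E^k+(s_k+v_k)\Xi^k,\\
&v_{k+1}=\mathcal V(s_k),&&\hat E^{k+1}=\tilde E^k-(s_k+v_{k+1})\,\xi_{s_k}(\tilde E^k).
\end{aligned}\tag{4.3}$$
One step consists of $M$ separate ridge regressions and one singular value decomposition.

**Theorem 1.** *Assume A1–A3. The equations*
$$\Phi(s)=\frac1{s+v}=\int\frac{d\mu(\kappa)}{\kappa+v}\tag{4.4}$$
*have exactly one positive solution $(s_*,v_*)$, and the following hold.*

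*(a) If $p(E)$ is the marginal density of the errors, then*
$$\frac{\mathbb E[\ln p(E)-\ln ML]}{MT}\to\mathcal I:=\frac12\int_0^{s_*}\Phi(s)\,ds+\frac12\int\ln\frac{\kappa+v_*}{s_*+v_*}\,d\mu .$$

*(b) The Bayes risk of the fitted values satisfies*
$$\mathbb E|\mathcal K\Xi_p-\mathcal K^{1/2}G|^2\to \frac{s_*v_*}{s_*+v_*}.$$

*(c) The algorithm reaches the posterior mean:*
$$\lim_{k\to\infty}\limsup_{T\to\infty}\mathbb E\,\ell(\beta(\Xi^k),\bar\beta_p)=0 .$$

*(d) Statement (c) also holds for the GLS estimate with covariance matrix $\hat\Sigma_k=d_{s_k}([\tilde E^k])^{-1}-s_kI$.*

Thus the Bayes risk is that of $M$ unrelated regressions with error variance $v_*$. By (d), the exact mean is asymptotically a GLS estimate, as the MFVB mean is. The next result shows that MFVB chooses the wrong covariance matrix.

***The MFVB posterior.***

**Theorem 2.** *Assume A1, A2 and (3.3). For every measurable choice of a solution of (3.4),*
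$$\liminf_{T\to\infty}\mathbb E\,\ell(\bar\beta_q,\bar\beta_p)>0 .$$

To obtain the size of the error we add the condition
$$\chi\bar\kappa<1,\qquad\text{where }\chi=\frac{1+n}{8\psi}.\tag{4.5}$$
For $w\ge0$, let $\sigma_w(r)$ be the positive solution of
$$n\sigma+\frac{\sigma^2}{\sigma+w}=\psi+r^2,\tag{4.6}$$
and put $g_w(r)=r/\sigma_w(r)$. Under (4.5), for $0\le t\le\bar\kappa$, the equation $r+tg_w(r)=x$ has a unique solution $r(x)$ (Appendix E). Put
$$\sigma(x)=\sigma_w(r(x)),\qquad \xi^q(x)=g_w(r(x))=\frac{x}{\sigma(x)+t}.$$
The MFVB counterpart of (4.4) is a system in six scalars $(t,u,\tau,\lambda,w,\tilde u)$:
$$\begin{aligned}
\int\xi^q\xi_\tau\,d\rho_\tau&=\frac1{t+u}=\int\frac{d\mu}{\kappa+u},\\
\int(\xi^q)^2\,d\rho_\tau&=\frac{\tau+\lambda}{(t+u)^2}=\int\frac{\kappa+\lambda}{(\kappa+u)^2}\,d\mu,\\
\int\frac{d\rho_\tau}{\sigma+w}&=\frac1{w+\tilde u}=\int\frac{d\mu}{\kappa+\tilde u}.
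\end{aligned}\tag{4.7}$$

**Theorem 3.** *Assume A1, A2, (3.3) and (4.5). For large $T$, (3.4) has a unique solution, and it is the MFVB optimum. The system (4.7) has a solution with $\lambda\ge0$ and the other five unknowns positive. For any such solution,*
$$\mathbb E\,\ell(\bar\beta_q,\bar\beta_p)\to\int\frac{u^2+\kappa\lambda}{(\kappa+u)^2}\,d\mu-\frac{v_*}{s_*+v_*}>0,\tag{4.8}$$
$$\begin{aligned}\frac{2\,\mathbb E\,KL}{MT}\to{}&\int\Big[\frac{\kappa(\kappa+\lambda)}{(\kappa+u)^2}+\ln\frac{\kappa+\tilde u}{w+\tilde u}\Big]d\mu-\frac w{w+\tilde u}+\int[\ln(\sigma+w)+n\ln\sigma]\,d\rho_\tau\\&-(1+n)\int\ln\frac{\psi+x^2}{1+n}\,d\rho_0-2\mathcal I\;>0,\end{aligned}\tag{4.9}$$
*and the limits in Table 1 hold.*

**Table 1.** Limits for the exact and MFVB posteriors under the independent prior

| | Exact posterior | MFVB posterior |
|---|---|---|
| Mean squared error of the fitted values | $\dfrac{s_*v_*}{s_*+v_*}$ | $\displaystyle\int\frac{\kappa(u^2+\kappa\lambda)}{(\kappa+u)^2}d\mu$ |
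| Expected posterior variance of the fitted values | $\dfrac{s_*v_*}{s_*+v_*}$ | $\dfrac{w\tilde u}{w+\tilde u}$ |
| Mean squared forecast error (Gaussian design) | $\int\sigma\,dH+s_*$ | $\int\sigma\,dH+\tau$, with $\tau>s_*$ |

*Entries are averages over equations, and in the first two rows also over observations. The last row is for a new independent row of regressors. The exact column needs only A1–A3. The MFVB column needs the assumptions of Theorem 3.*

## 5 Conclusion

In the large systems described by A1–A3, the expected log marginal likelihood and the Bayes risk are governed by two scalar equations. The posterior mean can be computed without simulation. With the Wishart prior (3.3), MFVB does not recover this mean, so its exactness under the conjugate prior does not carry over.

Two limitations remain. The regressors are exogenous and specific to each equation, so vector autoregressions with shared lags are not covered. When (4.5) fails, we prove that the MFVB mean error is positive but do not determine its value.

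## Appendix A. Derivation of the Shrinkage Rule and of (4.4)

The standard results (F1)–(F7) are listed in Appendix F. We call a function *admissible* if it is odd and uniformly continuous. By (F1), $\xi_s$ is admissible.

**Lemma 1.** *Let $s>0$, and let $J_s=\mathbb E[W\mid Y_s]/\sqrt s$ be the negative score of $Y_s$. Then $\mathbb E|J_s-\xi_s(Y_s)|^2\to0$. The truncation in (4.2) is inactive on the positive part of the support of $\rho_s$. For admissible $f$,*
$$\langle W,f(Y_s)\rangle\to\sqrt s\int f\xi_s\,d\rho_s\quad\text{in probability.}\tag{A.1}$$
*In particular, $\int x\xi_s\,d\rho_s=1$.*

*Proof.* The density of $Y_s$ is $\exp\varphi(Y_s'Y_s)$, where $\varphi$ is a log-Laplace transform. Hence $\varphi$ is convex, and by A3 it is orthogonally invariant. We have $J_s=Y_sD$, where
$$D=-2\nabla\varphi=\mathbb E[(\Sigma+s)^{-1}\mid Y_s].$$
By invariance, $D$ commutes with $[Y_s]$. Let $d_i\in[0,1/s]$ be its eigenvalue at the eigenvalue $x_i$ of $[Y_s]$. Apply the monotonicity of $\nabla\varphi$ to $Y_s'Y_s$ and to the same matrix with two eigenvalues exchanged. This gives
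$$x_i>x_j\ \Rightarrow\ d_i\le d_j.\tag{A.2}$$

Let $\varrho$ be the density of $\rho_s$ on $(0,\infty)$. Before truncation, (4.2) equals almost everywhere
$$\xi^\circ(x)=\frac{|1-c|}x+c\ \mathrm{p.v.}\!\int_0^\infty\frac{2x\varrho(y)}{x^2-y^2}\,dy.\tag{A.3}$$
For an odd polynomial $f$, the quantity $\langle W,f(Y_s)\rangle/\sqrt s$ tends in $L^1$ to a constant, by (F3) and A3. By Gaussian integration by parts and (F2), this constant is
$$|1-c|\int\frac{f(x)}x\varrho(x)\,dx+c\iint\frac{xf(x)-yf(y)}{x^2-y^2}\varrho(x)\varrho(y)\,dx\,dy=\int f\xi^\circ\varrho\,dx .$$
Its conditional expectation given $Y_s$ is $M^{-1}\sum_i x_if(x_i)d_i$, which therefore has the same limit.

By (A.2), the $d_i$ form a bounded monotone function of the rank of $x_i$. Apply Helly's theorem along subsequences on which the preceding limits hold almost surely. The functions $xf(x)$ are dense among the continuous functions on the support of $\varrho$, and $\rho_s$ has no positive atom. So every Helly limit equals $\xi^\circ(x)/x$ at the corresponding quantile, almost everywhere.

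By A3 and the formula for $D$, this limit lies in the truncation interval. Bounded convergence and uniform integrability give the first claim. Polynomial approximation gives (A.1). ∎

**Lemma 2.** *The function $s\Phi(s)$ is nondecreasing. The function $\mathcal V$ is continuous and nondecreasing, with values in $[1/L,L]$. Equation (4.4) has a unique positive solution, and $(s_k,v_k)$ converges to it.*

*Proof.* Square (A.3) and integrate. The cross term vanishes by antisymmetry. Apply (F4) to the even extension of $\varrho$ to obtain
$$\Phi(s)=(1-c)^2\int\frac{\varrho}{x^2}\,dx+\frac{\pi^2c^2}3\int\varrho^3dx=\int_{u_0}^1\Big[\frac{(1-c)^2}{x_s(u)^2}+\frac{\pi^2c^2}{3\,x_s'(u)^2}\Big]du.\tag{A.4}$$
Here $x_s(u)$ is the quantile function of $\rho_s$ and $u_0=\max(0,1-1/c)$.

Order the singular values $x_i$ increasingly. They are Lipschitz functions of $Y_s$. Differentiating in $s$ and conditioning on $Y_s$ gives
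$$\frac d{ds}\mathbb Ex_i=\frac12\mathbb E[x_id_i].$$
For $i>j$, (A.2) gives
$$x_id_i-x_jd_j\le(x_i-x_j)d_i\le(x_i-x_j)/s .$$
Hence $\mathbb Ex_i/\sqrt s$ and $\mathbb E(x_i-x_j)/\sqrt s$ are nonincreasing in $s$. In the limit, the same holds almost everywhere for $x_s(u)/\sqrt s$ and $x_s'(u)/\sqrt s$. By (A.4), $s\Phi(s)$ is nondecreasing. Equivalently, $\mathcal V(s)/s$ is nonincreasing.

By Lemma 1, $\Phi$ is the limiting Fisher information per entry. Stam's inequality (F5) therefore shows that $\mathcal V$ is nondecreasing. The two monotonicity properties together imply continuity. Since $\Phi$ is the mean of $d_s$ under the probability measure $x\xi_s\,d\rho_s$, we have $1/L\le\mathcal V\le L$.

The function $\mathcal S$ takes values in $(0,\bar\kappa]$, and it is nondecreasing by the Cauchy–Schwarz inequality. Because $\mu\ne\delta_0$, the ratio $\mathcal S(v)/v$ is strictly decreasing. Now write
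$$\frac{\mathcal S(\mathcal V(s))}s=\frac{\mathcal S(\mathcal V(s))}{\mathcal V(s)}\cdot\frac{\mathcal V(s)}s .$$
Both factors are nonincreasing. Between any two values of $s$, the first strictly decreases if $\mathcal V$ changes, and the second strictly decreases if it does not.

The map $\mathcal S\circ\mathcal V$ is continuous and nondecreasing, and its range lies in a compact subset of $(0,\infty)$. It therefore has exactly one fixed point, to which its iterates converge. ∎

## Appendix B. Derivation of the Distribution of the Iterates

Write $A\approx B$ if $|A-B|\to0$ in probability. Let $\mathcal O$ multiply column $m$ by $O_m$. Then $\hat G=\mathcal O'G$ is standard normal and independent of $(\mathcal O,E,\Sigma)$. Define
$$a_u(\kappa)=\frac{\kappa-\mathcal S(u)}{\kappa+u},\qquad b_u(\kappa)=\frac{(\mathcal S(u)+u)\sqrt\kappa}{\kappa+u}.$$
Direct calculation gives
$$\int a_u\,d\mu=0,\qquad\int a_u^2\,d\mu=\mathcal S'(u),\qquad\int b_u^2\,d\mu=\mathcal S(u)-u\mathcal S'(u)>0 .$$

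For constants $u_k>0$ and admissible functions $f_k$, consider the recursion
$$\begin{aligned}\Xi^k&=(\mathcal K+u_k)^{-1}(\mathcal K^{1/2}G-P^k),\\ Q^k&=P^k+(\mathcal S(u_k)+u_k)\Xi^k=a_{u_k}(\mathcal K)P^k+b_{u_k}(\mathcal K)G,\\ P^{k+1}&=\delta_kQ^k-f_k(E+Q^k).\end{aligned}\tag{B.1}$$
The start is either $P^0=-E$, or $P^0=Q^{-1}-f_{-1}(E+Q^{-1})$ with $Q^{-1}$ a multiple of an independent standard normal matrix. The constants are $\lambda_0=\lim|P^0|^2$ and
$$\tau_k=\mathcal S(u_k)+\mathcal S'(u_k)(\lambda_k-u_k),\qquad\delta_k=\int f_k\xi_{\tau_k}d\rho_{\tau_k},\qquad\lambda_{k+1}=\int f_k^2\,d\rho_{\tau_k}-\delta_k^2\tau_k .\tag{B.2}$$
From (3.2) and (B.1) we have the identity
$$Y-\mathcal K\Xi^k=E+Q^k-\mathcal S(u_k)\Xi^k.\tag{B.3}$$

**Lemma 3.** *For any fixed number of steps there are, on an enlarged probability space, matrices with $Q^k\approx Q_*^k$ and $\mathcal O'P^k\approx\hat P_*^k$. They are fixed linear combinations of independent standard normal matrices, and these are independent of $(\Sigma,E,\hat G,Q^{-1})$. Their entries have variances $\tau_k$ and $\lambda_k$ respectively. Moreover, $\langle P^j,Q^k\rangle\to0$ for all $j,k\ge0$.*

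*Proof.* We apply the conditioning method of Bolthausen (2014) and Rangan et al. (2019) to each column. By A2, we may replace $\mathcal K$ by $\mathcal O\Lambda\mathcal O'$. Put $P_*^0=P^0$ and
$$P_*^{k+1}=\delta_kQ_*^k-f_k(E+Q_*^k),\qquad\hat Q_*^k=a_{u_k}(\Lambda)\hat P_*^k+b_{u_k}(\Lambda)\hat G .$$
We construct $\hat P_*^0,Q_*^0,\hat P_*^1,\dots$ in turn, so that $\mathcal O\hat P_*^k\approx P_*^k$ and $\mathcal O\hat Q_*^k\approx Q_*^k$. By (F2), the actual iterates are then close to the starred ones.

*Inner products of columns.* Let $A,B$ be starred matrices already constructed, either both with hats or both without. We claim that there is a constant $\gamma_{AB}$ such that
$$\frac1M\sum_m\big|A_m'B_m/T-\gamma_{AB}\big|\to0\quad\text{in probability.}\tag{B.4}$$
With hats, this is the law of large numbers. Without hats, $\langle A,B\rangle$ has a constant limit by (F3) and polynomial approximation. The matrix $A'B/T$ has bounded norm with high probability, and its law is invariant under orthogonal conjugation. Its diagonal entries therefore differ from its normalized trace by $O_p(M^{-1/2})$ on average. This proves (B.4).

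The constant is zero when one matrix is a $P$ and the other a $Q$. With hats, this follows from $\int a_u\,d\mu=0$. Without hats, regress $Q_*^j$ on $Q_*^k$. The residual is independent of $P_*^{k+1}$, and $\langle Q_*^k,P_*^{k+1}\rangle\to0$ by (A.1) and the choice of $\delta_k$. The matrix $P_*^0$ is independent of every $Q_*^j$.

*The inductive step.* Given everything revealed so far, the $O_m$ are independent and Haar, subject to a bounded number of constraints $\mathcal O\hat A_i=A_i$. The $\hat A_i$ are asymptotically orthonormal. Up to $\approx$, they span the same space as the hatted matrices already processed.

To construct $Q_*^k$, write
$$\hat Q_*^k=\sum_{j<k}c_j\hat Q_*^j+\hat N,$$
with constants $c_j$ that make $\hat N$ asymptotically orthogonal to the earlier $\hat Q_*^j$. By the preceding paragraph, $\hat N$ is also asymptotically orthogonal to the $\hat P_*^j$. Let $\nu=\lim|\hat N|$.

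If $\nu=0$, put $Q_*^k=\sum c_jQ_*^j$ and reveal nothing.

If $\nu>0$, then by (B.4) all but $o_p(M)$ columns $\hat N_m$ have length $(\nu+o(1))\sqrt T$ and a projection of length $o(\sqrt T)$ on the constrained subspace. By (B.4) again, the exceptional columns contribute $o_p(1)$ to $|\hat N|$. The matrix $O_m$ sends the unconstrained part of $\hat N_m$ to a uniform direction in a subspace of bounded codimension. Realize this direction by projecting a new standard normal vector onto that subspace.

These vectors form a standard normal matrix $W_k$ that is independent of the past, and $\mathcal O\hat N\approx\nu W_k$. Put $Q_*^k=\sum c_jQ_*^j+\nu W_k$, and add the value of $\mathcal O\hat N/\nu$ to the constraints. The conditional law of $\mathcal O$ keeps the stated form.

The same step, applied to $\mathcal O'$ and $P_*^k$, constructs $\hat P_*^k$. Since $\mathcal O$ is an isometry, the variances follow from the law of large numbers and (A.1). They are those in (B.2). ∎

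The norms of the iterates grow at most linearly in $|E|+|G|+|Q^{-1}|$. Hence the limits of their inner products also hold in expectation.

## Appendix C. Derivation of Theorem 1

From now on, $A\simeq B$ means that $|A-B|\to0$ in probability when first $T\to\infty$ and then $k\to\infty$.

*Step 1: a lower bound on Fisher information.* Put $P^k=\hat E^k-E$ and $Q^k=\tilde E^k-E$. Algorithm (4.3) is then (B.1) with $u_k=v_k$ and $f_k=\xi_{s_k}/\Phi(s_k)$. Indeed, induction in (B.2) gives $\lambda_k=v_k$, $\tau_k=s_k$ and $\delta_k=1$.

Let $h\ge0$ be continuous. By Lemma 3, both $\langle\mathcal K^{1/2}\Xi^k,h(\mathcal K)G\rangle$ and $\langle\Xi^k,h(\mathcal K)\mathcal K\Xi^k\rangle$ tend to $\int h\kappa/(\kappa+v_k)\,d\mu$. Since $\mathbb E[G\mid Y,X]=\mathcal K^{1/2}\Xi_p$, it follows that
$$0\le\mathbb E\langle\Xi_p-\Xi^k,h(\mathcal K)\mathcal K(\Xi_p-\Xi^k)\rangle=\mathbb E\langle\Xi_p,h(\mathcal K)\mathcal K\Xi_p\rangle-\int\frac{h\kappa}{\kappa+v_k}\,d\mu+o(1).\tag{C.1}$$

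*Step 2: a path with known endpoints.* Let $\kappa_1=\bar\kappa+1$ and
$$\phi_\theta(\kappa)=\theta\kappa\quad(0\le\theta\le1),\qquad\phi_\theta(\kappa)=(2-\theta)\kappa+(\theta-1)\kappa_1\quad(1\le\theta\le2).$$
Replace $\mathcal K$ by $\phi_\theta(\mathcal K)$ in (3.2). Let $\Xi_\theta$ be the negative score of this model. Let $I_T(\theta)$ be the entropy of its data given $X$, minus the entropy of $E$, divided by $MT$. With a dot denoting the derivative in $\theta$, (F5) gives
$$I_T(\theta)=\frac12\int_0^\theta j_T,\qquad j_T(\theta)=\mathbb E\langle\Xi_\theta,\dot\phi_\theta(\mathcal K)\Xi_\theta\rangle .$$

Let $(s(\theta),v(\theta))$ solve (4.4) for this model. For $\theta\in(0,2)$ with $\theta\ne1$, apply (C.1) with $h=\dot\phi_\theta/\phi_\theta$ and let $k\to\infty$. We obtain
$$\liminf_Tj_T(\theta)\ge j(\theta):=\int\frac{\dot\phi_\theta}{\phi_\theta+v(\theta)}\,d\mu.\tag{C.2}$$

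By the monotonicity and uniqueness in Lemma 2, $s(\theta)$ and $v(\theta)$ are continuous and nondecreasing. The function
$$\frac12\int_0^s\Phi+\frac12\int\ln\frac{\phi_\theta+v}{s+v}\,d\mu$$
is continuously differentiable in $(s,v)$, and (4.4) says that it is stationary at $(s(\theta),v(\theta))$. Call its value there $\mathcal I(\theta)$. The chain rule for continuous paths of bounded variation, together with $\mathcal I(0+)=0$, gives $\mathcal I(\theta)=\frac12\int_0^\theta j$.

At $\theta=2$ the data are $Y_{\kappa_1}$, and $s(2)=\kappa_1$. We have $\mathbb E|J_s|^2\le\mathbb E\|\Sigma^{-1}\|$. So (F5), Lemma 1 and dominated convergence give
$$I_T(2)=\frac12\int_0^{\kappa_1}\mathbb E|J_s|^2ds\to\frac12\int_0^{\kappa_1}\Phi=\mathcal I(2).$$
Thus $\int_0^2j_T\to\int_0^2j$. By (C.2) and Fatou's lemma, the lower limit of $\int j_T$ over any subinterval is at least $\int j$. Hence $\int j_T\to\int j$ on every subinterval. Taking the interval $[0,1]$ proves (a).

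*Step 3: the posterior mean.* By (F5), $j_T$ is nonincreasing on $(0,1]$. Therefore
$$\mathbb E\langle\Xi_p,\mathcal K\Xi_p\rangle\le\frac1\varepsilon\int_{1-\varepsilon}^1j_T .$$
Let $T\to\infty$ and then $\varepsilon\to0$. The upper limit of the left side is at most $\int\kappa/(\kappa+v_*)\,d\mu$. Now (C.1) with $h=1$ proves (c).

By Lemma 3, the fitted values $\mathcal K\Xi^k$ have limiting risk $s_kv_k/(s_k+v_k)$. This and (c) give (b).

Finally, $\tilde E^k-s_k\xi_{s_k}(\tilde E^k)$ is a function of the data. It estimates $E$ with limiting risk $s_k-s_k^2\Phi(s_k)$, which tends to the Bayes risk in (b). By Pythagoras' theorem it is $\simeq Y-\mathcal K\Xi_p$. Comparing this with (B.3) and (c) gives
$$\Xi^k\simeq\xi_{s_k}(\tilde E^k),\qquad Y\simeq(\mathcal K+\hat\Sigma_k)\,\xi_{s_k}(\tilde E^k).\tag{C.3}$$
Since $\hat\Sigma_k\succeq I/L$, (d) follows. ∎

## Appendix D. Derivation of Theorem 2

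**Lemma 4.** *Let $\Sigma_*$ be random and symmetric, with a law invariant under orthogonal conjugation. It may depend on the $O_m$. Suppose that its spectrum lies in a fixed compact subset of $(0,\infty)$ with probability tending to one, and that its spectral distribution tends to a nonrandom $H_*$. Let $(w,\tilde u)$ be the pair given by (F7). Then, in probability,*
$$\frac1M\|\mathcal T(\Sigma_*)-(\Sigma_*+w)^{-1}\|_F^2\to0,$$
$$\frac{\ln\det(\mathcal K+\Sigma_*)}{MT}\to\int\ln(\sigma+w)\,dH_*+\int\ln\frac{\kappa+\tilde u}{w+\tilde u}\,d\mu .$$

*Proof.* We may take $\Lambda_m=\Lambda$ and $O_m\in SO(T)$. Fix polynomials $a_1,\dots,a_k$ with $\int a_j\,d\mu=0$. Let $B_1,\dots,B_k$ be $M\times M$ matrices of norm at most one, all but the last with zero diagonal. Consider
$$\Theta=\frac1M\sum_{m_1,\dots,m_k}\frac1T\operatorname{tr}[a_1(K_{m_1})\cdots a_k(K_{m_k})]\,(B_1)_{m_1m_2}\cdots(B_k)_{m_km_1}.$$

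Only terms with $m_j\neq m_{j+1}$ for all $j<k$ contribute. For these terms the expected normalized trace depends only on the pattern of equal indices, and it tends to zero by (F3). By inclusion-exclusion and (F6), the products of entries of the $B_j$ sum to $O(M)$ over each pattern. Hence $\mathbb E\Theta\to0$ uniformly in the $B_j$.

As a function of $(O_m)$, $\Theta$ is $O((MT)^{-1/2})$-Lipschitz. By (F6), a fixed deviation from its mean has probability at most $2\exp(-c'MT^2)$ for some $c'>0$. A net of fixed mesh in operator norm for the $B_j$ has $\exp O(M^2)$ points. Therefore $\sup_{B}|\Theta|\to0$ in probability.

Any polynomial in $\mathcal K$ and $\Sigma_*$ is the sum of a polynomial $g(\Sigma_*)$ and of words
$$h_0(\Sigma_*)\,a_1(\mathcal K)\,h_1(\Sigma_*)\cdots a_k(\mathcal K)\,h_k(\Sigma_*),$$
in which the $a_j$ and $h_1,\dots,h_{k-1}$ are centred. Here $g$ is the conditional expectation of the polynomial when its two arguments are free.

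As in (B.4), the diagonals of the centred $h_j(\Sigma_*)$ are negligible in normalized Frobenius norm. Remove them, and take $B_k$ proportional to the transpose of the matrix of normalized block traces of the inner word. The uniform bound on $\Theta$ shows that this matrix is negligible.

Now approximate $1/x$ and $\ln x$ uniformly by polynomials, and apply (F7). ∎

We use the lemma as follows. Let $R_*$ be an admissible function of a matrix distributed as $Y_\tau$, and let $\Sigma_*=\sigma_w([R_*])$. Call $w$ *consistent* if it equals the value that (F7) assigns to the limiting spectral distribution of $\Sigma_*$. For consistent $w$, Lemma 4 and (4.6) give, for any $R$,
$$\frac1M\|\mathcal D(\Sigma_*,R)\|_1\le|R-R_*|\,(|R|+|R_*|)+o_p(1).\tag{D.1}$$
Both $\Sigma_*$ and every solution $\Sigma_q$ of (3.4) are at least $\sigma_0I$, where $\sigma_0=\psi/(1+n)$.

Suppose now that $\mathbb E\,\ell(\bar\beta_q,\bar\beta_p)\to0$ along a subsequence. Write $s=s_*$ and $\eta(x)=x-s\xi_s(x)$.

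*Step 1: identifying $\Sigma_q$.* For the iterates of Appendix C, let
$$\tilde Y=E+\sqrt{s/s_k}\,Q_*^k,\qquad R_*=\eta(\tilde Y).$$
By (F5), the scores at noise levels $s$ and $s_k$ can be coupled at limiting mean squared distance $|\Phi(s)-\Phi(s_k)|$. Lemma 1 and the uniform continuity of $\xi_s$ then give $\xi_{s_k}(\tilde E^k)\simeq\xi_s(\tilde Y)$. From Step 3 of Appendix C and our supposition,
$$R_q\simeq R_*,\qquad\mathcal K\Xi_q\simeq\mathcal K\xi_s(\tilde Y).\tag{D.2}$$

The intermediate value theorem on $[0,\bar\kappa]$ gives a consistent $w>0$. Put $\Sigma_*=\sigma_w([R_*])$.

As a function of $\Omega=\Sigma^{-1}$, $\mathcal D(\Sigma,R_q)$ is the gradient of
$$\operatorname{tr}\Omega(\psi I+R_q'R_q/T)-n\ln\det\Omega+T^{-1}\ln\det(\mathcal K+\Omega^{-1}).$$
The last term is convex. Its second derivative in a direction $A$ is $T^{-1}[\operatorname{tr}(\Sigma A)^2-\operatorname{tr}(\mathcal HA)^2]$, with traces taken on the space of $T\times M$ matrices. Here $\mathcal H=\Sigma-\Sigma(\mathcal K+\Sigma)^{-1}\Sigma$ lies between $0$ and $\Sigma$, so the expression is nonnegative.

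Let $\Delta_\Omega=\Sigma_*^{-1}-\Sigma_q^{-1}$. Since the gradient vanishes at $\Sigma_q$,
$$n\sigma_0^2\|\Delta_\Omega\|_F^2\le n\operatorname{tr}(\Sigma_q\Delta_\Omega\Sigma_*\Delta_\Omega)\le\operatorname{tr}[\mathcal D(\Sigma_*,R_q)\Delta_\Omega]\le\|\mathcal D(\Sigma_*,R_q)\|_1/\sigma_0 .$$
By (D.1) and (D.2), $\|\Delta_\Omega\|_F^2/M$ is negligible. Because $\|R_*\|=O_p(\sqrt T)$, we conclude that $\Xi_q=R_q\Sigma_q^{-1}\simeq g_w(R_*)$.

*Step 2: the two shrinkage rules would agree.* Let $f=g_w\circ\eta-\xi_s$, which is admissible. Step 1 gives $\mathcal Kf(E+Q^k)\simeq0$.

Apply Lemma 3 with $f$ in place of $f_k$ at the last step, so that $f(E+Q^k)=\delta_kQ^k-P^{k+1}$. The matrix $\hat G$ is independent of the $\hat P_*^j$. Hence
$$\lim|\mathcal Kf(E+Q^k)|^2\ge\delta_k^2\int\kappa^2b_{v_k}^2\,d\mu,\qquad\lim|\mathcal KP^{k+1}|^2=\lambda_{k+1}\int\kappa^2d\mu .$$
The first relation forces $\delta_k\to0$, and the second then forces $\lambda_{k+1}\to0$. Thus $\int f^2d\rho_s=0$.

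*Step 3: they cannot agree.* Put $z=x^2$ and $\sigma=\sigma_w(\eta(x))$. On an interval in the support of $\rho_s$, the identity $f=0$ together with (4.2) and (4.6) says that
$$\omega+\bar\omega-\frac{1-c}z=\frac1{\sigma+s},\qquad\frac{z\sigma^2}{(\sigma+s)^2}=-\psi+n\sigma+\frac{\sigma^2}{\sigma+w},\tag{D.3}$$
where $\omega=\omega_s(z)$. The second equation makes $z$ a rational function of $\sigma$. So $\sigma$ also ranges over an interval.

Under (3.3), $H$ is an inverse Marchenko–Pastur law. The function $g(y)=c\int(y-\sigma')^{-1}dH(\sigma')$ satisfies $(yg-c)(yg-n)+\psi g=0$. Put $e=z\omega-1+c$. Equation (4.1) says that $g(1/\omega-s)=\omega e$. Hence $\omega$ and $\bar\omega$ are roots of the quartic
$$[(1-s\omega)e-c]\,[(1-s\omega)e-n]+\psi\omega e=0.\tag{D.4}$$

Take the product of
$$\omega_i+\omega_j-\frac{1-c}z-\frac1{\sigma+s}$$
over all ordered pairs of roots of (D.4). This product is rational in $\sigma$ and vanishes on an interval, so it vanishes identically. Therefore, for all small $\sigma>0$, some pair of roots $\omega_1,\omega_2$ satisfies the first equation of (D.3).

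Let $\sigma\to0$, so that $1/z=O(\sigma^2)$. Each root of (D.4) tends to $0$ or to $1/s$. Since $\omega_1+\omega_2\to1/s$, we may assume that $\omega_1\to0$ and $\omega_2\to1/s$. By (D.4), along a subsequence $e_1=z\omega_1-1+c$ tends to $c$ or to $n$.

The first equation of (D.3) gives
$$1-s\omega_2=\frac\sigma{\sigma+s}+\frac{se_1}z .$$
Squaring and using the second equation, we get
$$z(1-s\omega_2)^2=-\psi+(n+2e_1)\sigma+O(\sigma^2).$$
On the other hand, divide (D.4) at $\omega_2$ by $\omega_2e_2$. Since $e_2/\omega_2=z+O(1)$ and $(1-s\omega_2)/\omega_2=\sigma+O(\sigma^2)$, we get
$$z(1-s\omega_2)^2=-\psi+(n+c)\sigma+O(\sigma^2).$$
Hence $e_1\to c/2$. This is impossible, because $0<c<n$. ∎

## Appendix E. Derivation of Theorem 3

*Step 1: the scalar system.* Let $h(\sigma)$ be the left side of (4.6). It is convex, with $h(0)=0$ and $0<h'\le1+n$. So $r^2=h-\psi\le\sigma h'-\psi$, and
$$\frac1{\sigma_0}\ge g_w'(r)=\frac1\sigma-\frac{2r^2}{\sigma^2h'}\ge-\frac1\sigma+\frac{2\psi}{(1+n)\sigma^2}\ge-\chi.\tag{E.1}$$
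Under (4.5), $r(x)$ is therefore well defined and $\xi^q$ is Lipschitz. Also $(\xi^q)^2\le(1+n)/\sigma_0$.

Given $(t,w,\tau)$, define $u$, $\lambda$ and $\tilde u$ by the three left equalities in (4.7). We have $u,\tilde u\ge\sigma_0$, because $\sigma\ge\sigma_0$ and $\int x\xi_\tau\,d\rho_\tau=1$. We have $\lambda\ge0$, because by (A.1) it is the limit of $|\sqrt\tau W-(t+u)\xi^q(Y_\tau)|^2$. Consider the map
$$(t,w,\tau)\mapsto\Big(\mathcal S(u),\ \mathcal S(\tilde u),\ \lambda\int a_u^2\,d\mu+\int b_u^2\,d\mu\Big).$$
It is continuous, by (A.1) and (F2).

Since $|a_u|\le\bar\kappa/u$ and $\lambda\le(t+u)^2\sup(\xi^q)^2$, the last coordinate is bounded above uniformly. The term $\int b_u^2\,d\mu$ bounds it away from zero. So the map sends some box $[0,\bar\kappa]^2\times[\tau_-,\tau_+]$ with $\tau_->0$ into itself. Brouwer's theorem gives a solution of (4.7).

*Step 2: an approximate MFVB solution.* Fix any solution as in the theorem. Run (B.1) with $u_k=u$ and $f_k=(t+u)\xi^q$, using the second start with $Q^{-1}$ of variance $\tau$. By (4.7), $\lambda_k=\lambda$, $\tau_k=\tau$ and $\delta_k=1$ for every $k$.

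By (E.1), the slopes of $x-f_k(x)$, which are $(1-ug_w')/(1+tg_w')$, lie in $[-l_1,l_2]$, where
$$l_1=\frac ut,\qquad l_2=\frac{1+u\chi}{1-t\chi}.$$
Put $\Delta P=P^{k+1}-P^k$ and $\Delta Q=Q^k-Q^{k-1}$ for $k\ge1$. Subtract the midpoint slope and apply (F2). This gives
$$\langle\Delta P+l_1\Delta Q,\ \Delta P-l_2\Delta Q\rangle\le0 .$$
By Lemma 3, $\langle\Delta P,\Delta Q\rangle\to0$. Hence $\lim|\Delta P|^2\le l_1l_2\lim|\Delta Q|^2$.

The next linear step multiplies the limiting squared norm by $\int a_u^2\,d\mu$. Since $a_u$ has mean zero and lies in $[-t/u,(\bar\kappa-t)/(\bar\kappa+u)]$,
$$l_1l_2\int a_u^2\,d\mu\le\frac{(1+u\chi)(\bar\kappa-t)}{(1-t\chi)(\bar\kappa+u)}<1 .$$
Therefore $P^{k+1}\simeq P^k$. By (B.1), this means that $\Xi^k\simeq\xi^q(E+Q^k)$.

Put $\tilde Y=E+Q_*^k$, $R_*=r(\tilde Y)$ and $\Sigma_*=\sigma([\tilde Y])$. Then $R_*=\xi^q(\tilde Y)\Sigma_*$, and (B.3) gives
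$$(\mathcal K+\Sigma_*)^{-1}Y\simeq\Xi^k .$$
So the GLS residual $R$ at $\Sigma_*$ satisfies $R\simeq R_*$. The last line of (4.7) says that $w$ is consistent. By (D.1), $\|\mathcal D(\Sigma_*,R)\|_1/M$ is negligible.

*Step 3: comparison with the MFVB optimum.* Directions of $\beta$ or $G$ that do not enter the likelihood keep their prior law, so we may work with $G$. Let its Gaussian factor have mean $Z$ and covariance $\mathcal L^2$, with $\mathcal L\succ0$. This type of parametrization is used by Challis and Barber (2013).

Let $U$ stack the matrix $Y-\mathcal K^{1/2}Z$ and the matrices $\mathcal K^{1/2}\mathcal LA$, as $A$ runs over a Frobenius-orthonormal basis. Then $U'U=\mathbb E_qE'E$. Optimizing the Wishart factor gives
$$2[\ln p(E)-\ln\underline{ML}]=\mathcal J-\bar\upsilon\ln\det(\underline S+E'E),\tag{E.2}$$
where
$$\mathcal J=\|Z\|_F^2+\|\mathcal L\|_F^2-2\ln\det\mathcal L-MT+\bar\upsilon\ln\det(\underline S+U'U).$$

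The gradient of the last term in $U$ acts on singular values as $x\mapsto2\bar\upsilon x/(\psi T+x^2)$. The slope of this function is at least $-2\chi$. By (F2), $\mathcal J$ is strongly convex with modulus $2(1-\chi\|\mathcal K\|)$, which is bounded away from zero for large $T$. Its stationary points correspond exactly to the solutions of (3.4). This proves uniqueness and optimality.

The conditional posterior at $\Sigma_*$ is stationary for the function obtained by replacing the last term of $\mathcal J$ with $\operatorname{tr}(\Sigma_*^{-1}U'U)$. At this point put
$$\Sigma_+=\frac{\underline S+U'U}{\bar\upsilon}=\Sigma_*+\frac{\mathcal D(\Sigma_*,R)}{1+n}.$$
Since $U'U\preceq\bar\upsilon\Sigma_+$,
$$\|\nabla\mathcal J\|_F^2\le4\|\mathcal K\|\,\|U(\Sigma_+^{-1}-\Sigma_*^{-1})\|_F^2\le4\|\mathcal K\|\,\bar\upsilon\,\sigma_0^{-2}\|\Sigma_+-\Sigma_*\|_1 .$$
This is negligible relative to $MT$. By strong convexity, so are the squared distance to the optimum and the excess value of $\mathcal J$. In particular, $\mathcal K^{1/2}\Xi_q\simeq\mathcal K^{1/2}\Xi^k$.

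*Step 4: evaluation.* By Lemma 3,
$$\mathcal O'\Xi^k\approx(\Lambda+u)^{-1}(\Lambda^{1/2}\hat G-\hat P_*^k),$$
where the entries of $\hat P_*^k$ have variance $\lambda$. This gives the first row of Table 1. It also gives
$$|Z|^2\to\int\frac{\kappa(\kappa+\lambda)}{(\kappa+u)^2}\,d\mu,\qquad|Z-G|^2\to\int\frac{u^2+\kappa\lambda}{(\kappa+u)^2}\,d\mu .$$
For the exact mean, the second limit is $v_*/(s_*+v_*)$ by Theorem 1(c). Pythagoras' theorem gives the limit in (4.8).

By Lemma 4, at $\Sigma_*$ we have
$$1-\frac{\|\mathcal L\|_F^2}{MT}\to\frac w{w+\tilde u},\qquad\frac{\|\mathcal K^{1/2}\mathcal L\|_F^2}{MT}\to\int\frac{w\sigma}{\sigma+w}\,d\rho_\tau=\frac{w\tilde u}{w+\tilde u}.$$
The second limit is the MFVB variance in Table 1. The expected exact variance equals the Bayes risk.

Next,
$$-2\ln\det\mathcal L=\ln\det(\mathcal K+\Sigma_*)-T\ln\det\Sigma_*,$$
and $M^{-1}(\ln\det\Sigma_+-\ln\det\Sigma_*)$ is negligible. Insert these expressions in (E.2), and use Lemma 4 and Theorem 1(a). This gives the limit in (4.9).

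Passing to expectations is justified by comparing the optimum with $(Z,\mathcal L)=(0,I)$. The comparison bounds $|Z|^2$, $\|\mathcal L\|_F^2/(MT)$ and the absolute value of $\mathcal J/(MT)-(1+n)\ln\bar\upsilon$ by a multiple of $1+|Y|^2$. They are therefore uniformly integrable.

The limit in (4.8) is positive by Theorem 2. The slope bound of Step 3 shows that the exact posterior of $G$ is strongly log-concave with modulus $1-\chi\|\mathcal K\|$. Talagrand's inequality (Otto and Villani, 2000) then gives
$$\frac{2KL}{MT}\ge(1-\chi\|\mathcal K\|)\,\ell(\bar\beta_q,\bar\beta_p).$$
So the limit in (4.9) is positive.

For the Gaussian design, the Marchenko–Pastur equation reads
$$\mathcal S(u)=\gamma-\frac\gamma\alpha\int\frac\kappa{\kappa+u}\,d\mu .$$
The forecast error in excess of $\int\sigma\,dH$ is the limit of $\gamma+(\gamma/\alpha)\,\mathbb E(|Z|^2-2\langle Z,G\rangle)$. For MFVB this equals $\mathcal S(u)+\mathcal S'(u)(\lambda-u)=\tau$. For the exact mean it equals $\mathcal S(v_*)=s_*$. The difference is $\gamma/\alpha$ times the limit in (4.8), so $\tau>s_*$. ∎

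## Appendix F. Results on Random Matrices and Information

**(F1)** *Marchenko–Pastur law* (Silverstein, 1995; Silverstein and Choi, 1995). Under A1 and A3, $\rho_s$ exists and (4.1) holds. The function $\omega_s$ extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$. Apart from an atom at zero when $c>1$, $\rho_s$ has a continuous density with compact support in $(0,\infty)$.

**(F2)** *Singular value maps.* If $f$ is odd and $l$-Lipschitz, then $A\mapsto f(A)$ is $l$-Lipschitz in Frobenius norm. This follows from the symmetric case by dilation. By uniform approximation, admissible functions give maps that are uniformly continuous in $|\cdot|$, uniformly in the dimensions. For an odd polynomial, the divergence of the map is (Candès et al., 2013)
$$\sum_if'(x_i)+|T-M|\sum_i\frac{f(x_i)}{x_i}+\sum_{i\ne j}\frac{x_if(x_i)-x_jf(x_j)}{x_i^2-x_j^2},$$
with sums over the positive singular values.

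**(F3)** *Asymptotic freeness* (Voiculescu, 1991; Collins and Śniady, 2006). Normalized traces of polynomials in $\Sigma^{1/2}$ and in independent Gaussian matrices scaled by $T^{-1/2}$ converge in probability to constants. Independent Haar conjugates of $\Lambda$ are asymptotically free. That is, a product of centred polynomials in them, with neighbouring factors taken from different conjugates, has expected normalized trace tending to zero.

**(F4)** *Hilbert transform* (Voiculescu, 1993). For compactly supported $\varrho\in L^3(\mathbb R)$,
$$\int\Big(\mathrm{p.v.}\!\int\frac{\varrho(y)}{x-y}\,dy\Big)^2\varrho(x)\,dx=\frac{\pi^2}3\int\varrho^3dx .$$

**(F5)** *Fisher information* (Stam, 1959; Blachman, 1965). If independent noise is added to a random vector, the new score is the conditional expectation of the old one. For independent vectors, the trace $J$ of the Fisher information matrix satisfies $1/J(A+B)\ge1/J(A)+1/J(B)$. If the added noise is Gaussian with covariance $C_\theta$, the entropy has derivative $\frac12\operatorname{tr}(\dot C_\theta F_\theta)$, where $F_\theta$ is the Fisher information matrix.

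**(F6)** *Graph sums and concentration.* Attach $M\times M$ matrices of norm at most one to the edges of a cycle, and identify any of its vertices. The sum, over all labellings of the vertices, of the product of the corresponding entries is at most $M$ in absolute value (Mingo and Speicher, 2012). An $l$-Lipschitz function on $SO(T)^M$, with the Frobenius product metric, deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c'T\varepsilon^2/l^2)$, for an absolute $c'>0$ (Meckes, 2019, Chapter 5).

**(F7)** *Subordination* (Biane, 1998). Let $\kappa\sim\mu$ and $\sigma\sim H_*$ be free, with $H_*$ compactly supported in $(0,\infty)$. The conditional expectation of $(\kappa+\sigma)^{-1}$ given $\sigma$ is $(\sigma+w)^{-1}$, where
$$\int\frac{dH_*}{\sigma+w}=\frac1{w+\tilde u}=\int\frac{d\mu}{\kappa+\tilde u},\qquad w,\tilde u>0 .$$
The solution is unique, and hence continuous in $H_*$, by the ratio argument at the end of Lemma 2. The normalized trace of $\ln(\kappa+\sigma)$ is
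$$\int\ln(\sigma+w)\,dH_*+\int\ln\frac{\kappa+\tilde u}{w+\tilde u}\,d\mu .$$
To verify this, replace $\sigma$ by $\sigma+z$. The expression is stationary in $(w,\tilde u)$, so both sides have the same derivative in $z$. Both equal $\ln z+o(1)$ as $z\to\infty$.
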